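\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Reg}{Reg}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\title{Bayesian distributionally robust variational inequalities with angle-bounded operators: fast rates without growth conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study data-driven distributionally robust variational inequalities on a compact convex set, with $N$ observations from a finite mixture. The component operators are assumed to be angle-bounded, a class containing gradients of convex functions, strongly monotone Lipschitz maps, and their sums. If the target problem has a positive ambiguity radius, each operator must be a common angle-bounded map plus the gradient of its convex lower-level cost. No growth, margin or uniqueness condition is imposed. We prove that for almost every true weight vector, the gap of every data-driven solution is at most quadratic in the error of the ambiguity set. For a positive target radius, a multiple of the regularization parameter is added. Apart from this term, a bounded prior density and a root-$N$ third-moment bound on the error give an expected gap of order $N^{-1}\log N$, with no explicit dependence on the decision dimension. The logarithm disappears if the prior stays away from finitely many hyperplanes. For games with angle-bounded pseudo-gradients and zero target radius, the Nash regret has the same rate when the players share a worst-case distribution. When they choose their own, the exponent is $3/4$, which is optimal uniformly over games and equilibria. For monotone affine operators, angle-boundedness is necessary for any method to beat $N^{-1/2}$ on all feasible sets and constant terms.

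\medskip
\textbf{Keywords:} distributional robustness; variational inequality; angle-bounded operator; Bayes risk; quantitative stability
\end{abstract}

\section{Introduction}
Let $\X\subseteq\R^d$ be nonempty, compact and convex, with normal cone $\mathcal N_\X$. Let $Q_1,\dots,Q_n$, $n\ge2$, be known distributions of a random vector $\xi$, and let $\Theta$ be the probability simplex in $\R^n$. Given a vector-valued map $\Phi$ and a scalar cost $\varphi$, write
\[
F_j(x):=\E_{Q_j}[\Phi(x,\xi)],\qquad f_j(x):=\E_{Q_j}[\varphi(x,\xi)],\qquad F_\theta:=\sum_{j=1}^n\theta_jF_j .
\]
We assume throughout that each $F_j$ and $f:=(f_1,\dots,f_n)$ are continuous. Put $\Theta(\theta,r):=\{w\in\Theta:\|w-\theta\|_\infty\le r\}$.

Building on the distributionally robust variational inequality (DRVI) of \cite{ssc}, Ma, Chen and Chen \cite{mcc} introduced the problem
\begin{equation}\tag{$\mathrm B^c$}\label{Bc}
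0\in F_w(x)+\mathcal N_\X(x),\qquad w\in\argmax_{w'\in\Theta(\theta^c,r^c)}\langle w',f(x)\rangle .
\end{equation}
The target radius $r^c\ge0$ is prescribed, and $r^c=0$ gives the ordinary stochastic variational inequality. The weight vector $\theta^c$ is unknown. From $N$ independent observations of $\sum_j\theta^c_jQ_j$, one computes a center $\hat\theta_N\in\Theta$ and a radius $\hat r_N\ge r^c$, chooses $\lambda\ge0$, and solves
\begin{equation}\tag{$\mathrm B_N^\lambda$}\label{BN}
0\in F_w(x)+\mathcal N_\X(x),\qquad w\in\argmax_{w'\in\Theta(\hat\theta_N,\hat r_N)}\langle w',f(x)\rangle-\lambda\|w'\|^2 .
\end{equation}
The error of the ambiguity set is
\[
\Delta_N:=\|\hat\theta_N-\theta^c\|_\infty+\hat r_N-r^c,
\]
which is of order $N^{-1/2}$ for the posterior-based construction in \cite{mcc}.

How good is a solution of \eqref{BN} for \eqref{Bc}? Following the stability theory of stochastic programming \cite{romisch}, the bounds in \cite{mcc} pass $\Delta_N+\lambda$ through the inverses of two growth functions. These functions are rarely known and can be arbitrarily flat. Without them, a Lipschitz estimate gives a gap of order $\Delta_N+\lambda$, and no method can beat $N^{-1/2}$ uniformly in $\theta^c$ for all problems. Sharper results usually require regularity of the solution, curvature, or a margin condition \cite{kr,hkm,yy}.

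In a Bayesian model, however, $\theta^c$ is drawn from a prior. We ask whether this alone gives a faster rate. For optimization there is a classical reason to expect so. The optimal value is concave in $\theta$, and Alexandrov's theorem \cite{alex} then makes the regret quadratic at almost every $\theta$. A related gain from averaging is known for Bayes tests \cite{jt}. An equilibrium problem generally has no such value function. Generic regularity theorems \cite{mignot,sr,dil} do not fill the gap, since they perturb all $d$ coordinates of the operator, whereas the prior randomizes only $n-1$ weights.

We show that the value function can be replaced by angle-boundedness, a three-point inequality from the theory of Hammerstein equations \cite{bb}. Our results are as follows.

\begin{itemize}
\item \textbf{Stability}. Suppose that $r^c=0$ and each $F_j$ is angle-bounded. For almost every $\theta^c$, all solutions of \eqref{BN} have gap $O(\Delta_N^2)$, whatever $\varphi$ and $\lambda$ are. For $r^c>0$ the bound is $O(\Delta_N^2+\lambda)$, provided $F_j=G+\nabla f_j$ with $G$ angle-bounded and $f_j$ convex.

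\item \textbf{Rates}. For a bounded prior density and $\E\Delta_N^3=O(N^{-3/2})$ uniformly in $\theta^c$, the quadratic term averages to $O(N^{-1}\log N)$. It averages to $O(N^{-1})$ if the prior stays away from an explicit finite union of hyperplanes. For games with angle-bounded pseudo-gradients and $r^c=0$, the Nash regret obeys the same bounds under a shared worst case. With individual worst cases, $N^{-1}$ becomes $N^{-3/4}$.

\item \textbf{Sharpness}. The exponents $1$ and $3/4$ cannot be improved uniformly over these classes. Every monotone matrix that is not angle-bounded yields a problem on which all methods have expected gap at least of order $N^{-1/2}$. For $r^c>0$ the term $\lambda$ is unavoidable, so the choice $\lambda\asymp N^{-1/2}$ suggested in \cite{mcc} can destroy the fast rate for the gap.
\end{itemize}

The main step is to prove that the work done by the uncertain part of the operator along a path of solutions is bounded. The work is not additive, as it is for gradients. Its defect, however, is of second order, so the point-removal argument of Young \cite{young} applies.

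Section 2 states the assumptions and defines the gap. Section 3 proves the deterministic stability theorem. Section 4 derives the rates, and Section 5 gives the lower bounds.

\section{Model setup and background}
\subsection{Angle-bounded operators}
\begin{definition}[Angle-boundedness \cite{bb}]
Let $A\ge1$. A map $F:\X\to\R^d$ is $A$-angle-bounded if
\begin{equation}\label{ab}
\langle F(x)-F(z),z-y\rangle\le A\langle F(x)-F(y),x-y\rangle\qquad\text{for all }x,y,z\in\X .
\end{equation}
\end{definition}

Taking $z=x$ shows that $F$ is monotone. The condition limits the asymmetry of $F$ but gives no lower bound on its growth. For instance, constant maps satisfy it.

\begin{example}\label{ex-ab}
\emph{(i)} The gradient of a convex function satisfies \eqref{ab} with $A=1$, since \eqref{ab} is then cyclic monotonicity for three points.

\emph{(ii)} A $\mu$-strongly monotone, $M$-Lipschitz map satisfies \eqref{ab} with $A=\max\{1,M^2/(4\mu^2)\}$. Indeed, the left side is at most
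\[
M\|x-z\|\|x-y\|-\mu\|x-z\|^2\le M^2\|x-y\|^2/(4\mu).
\]

\emph{(iii)} Nonnegative combinations and linear substitutions $x\mapsto B^\top F(Bx)$ preserve \eqref{ab}, with the same $A$.

The class thus contains all convex potential games. It also contains path-flow traffic models whose link costs are the sum of a separable nondecreasing part and an asymmetric, strongly monotone, Lipschitz interaction. Related measures of asymmetry are used for traffic equilibria in \cite{perakis}.
\end{example}

\subsection{The gap function}
\begin{assumption}\label{ass}
One of the following holds.
\begin{itemize}
\item[(a)] $r^c=0$ and each $F_j$ is $A$-angle-bounded. We then put
\[
g_\theta(x,y):=\langle F_\theta(x),x-y\rangle,\qquad
\Omega:=\max_{j,k}\max_{x,y\in\X}\langle F_j(x)-F_k(x),x-y\rangle,\qquad \varepsilon_\lambda:=0 .
\]
\item[(b)] $r^c>0$ and $F_j=G+\nabla f_j$, where $G$ is $A$-angle-bounded and each $f_j$ is convex and continuously differentiable. With $\nu(x,\theta):=\max_{w\in\Theta(\theta,r^c)}\langle w,f(x)\rangle$, we then put
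\[
g_\theta(x,y):=\langle G(x),x-y\rangle+\nu(x,\theta)-\nu(y,\theta),\qquad
\Omega:=2n\max_{x\in\X}\|f(x)\|_\infty,\qquad \varepsilon_\lambda:=\lambda .
\]
\end{itemize}
\end{assumption}

We treat both cases through the bifunction $g_\theta$, as in \cite{bo}. Define
\[
\Gap_\theta(x):=\max_{y\in\X}\{-g_\theta(y,x)\},\qquad D_\theta(x,y):=g_\theta(x,y)+g_\theta(y,x).
\]
In case (a), $\Gap_\theta$ is the usual dual gap. In case (b) with $G=0$, it is the excess worst-case cost $\nu(x,\theta)-\min_y\nu(y,\theta)$. By Minty's lemma, together with Danskin's formula in case (b), the zeros of $\Gap_{\theta^c}$ are exactly the $x$-solutions of \eqref{Bc}.

We call $x\in\X$ an \emph{$\varepsilon$-solution at $\theta$} if $g_\theta(x,y)\le\varepsilon$ for all $y\in\X$. A $0$-solution is simply called a solution.

On differences of weight vectors we use the norm $|h|:=\frac12\|h\|_1$, so that $\|h\|_\infty\le|h|\le n\|h\|_\infty$. Its unit ball is the convex hull of $\mathcal U:=\{e_j-e_k:j\ne k\}$, where $e_j$ are the coordinate vectors. The dual norm is $|\kappa|_*:=\max_{u\in\mathcal U}\langle u,\kappa\rangle$. Integrals, densities and null sets on $\Theta$ refer to the uniform probability measure. The symbol $C_n$ denotes constants depending only on $n$.

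\begin{lemma}\label{lem-structure}
Under Assumption \ref{ass}, for all $x,y,z\in\X$ and $\theta,\theta'\in\Theta$, we have $D_\theta(x,y)\ge0$ and
\begin{gather}
g_\theta(x,y)\le g_\theta(x,z)+g_\theta(z,y)+A D_\theta(x,y),\label{tri}\\
|g_\theta(x,y)-g_{\theta'}(x,y)|\le\Omega|\theta-\theta'|.\label{lip}
\end{gather}
Moreover, there is a union $\mathcal W$ of at most $C_n$ proper hyperplane sections of $\Theta$, containing the relative boundary, such that every function $\theta\mapsto g_\theta(x,y)$ is affine on each component of $\Theta\setminus\mathcal W$. In case (a), $\mathcal W$ is the relative boundary.
\end{lemma}
\textit{Proof}. The terms containing $\nu$ cancel in $D_\theta$ and in \eqref{tri}. What remains is monotonicity and \eqref{ab} for $F_\theta$ or $G$. The other claims are immediate in case (a).

Consider case (b). A point of $\Theta(\theta,r^c)$ enters $\Theta(\theta',r^c)$ after moving toward $\theta'$ by at most $\|\theta-\theta'\|_\infty$ in the $\ell_\infty$ norm. Hence $|\nu(x,\theta)-\nu(x,\theta')|\le n\|f(x)\|_\infty|\theta-\theta'|$, which gives \eqref{lip}.

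In the linear program defining $\nu(x,\theta)$, every constraint slack at every basic solution is an affine function of $\theta$ that does not depend on $x$. Let $\mathcal W$ consist of the relative boundary and the zero sets of those slacks that are not constant on $\Theta$. Primal feasibility of a basis does not change within a component of $\Theta\setminus\mathcal W$, and dual feasibility does not depend on $\theta$. An optimal basis therefore stays optimal on the component, so $\nu(x,\cdot)$ is affine there. $\hfill\blacksquare$

\medskip
Let $R(\theta)$ be the $|\cdot|$-distance from $\theta$ to $\mathcal W$. In case (a), $R(\theta)=\min_j\theta_j$. The next lemma shows that enlarging the radius amounts to moving the center.

\begin{lemma}\label{lem-reduce}
Under Assumption \ref{ass}, every $x$-solution of \eqref{BN} is an $\varepsilon_\lambda$-solution at some $\theta'\in\Theta$ with $|\theta'-\theta^c|\le n\Delta_N$.
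\end{lemma}
\textit{Proof}. Let $(x,w)$ solve \eqref{BN}. In case (a), take $\theta'=w$. In case (b), put $t:=r^c/\hat r_N$ and $\theta':=t\hat\theta_N+(1-t)w$. Then $\|w-\theta'\|_\infty\le r^c$ and $\|\theta'-\hat\theta_N\|_\infty\le\hat r_N-r^c$, so
\[
w\in\Theta(\theta',r^c)\subseteq\Theta(\hat\theta_N,\hat r_N).
\]
Since $\|\cdot\|^2\le1$ on $\Theta$, it follows that $\nu(x,\theta')\le\langle w,f(x)\rangle+\lambda$ and $\nu(y,\theta')\ge\langle w,f(y)\rangle$. By convexity of the $f_j$,
\[
g_{\theta'}(x,y)\le\langle G(x),x-y\rangle+\langle w,f(x)-f(y)\rangle+\lambda\le\langle F_w(x),x-y\rangle+\lambda\le\lambda .
\]
In both cases $\|\theta'-\theta^c\|_\infty\le\Delta_N$. $\hfill\blacksquare$

\medskip
Problem \eqref{BN} is a continuous variational inequality on a compact convex set, so it is solvable \cite[Corollary 2.2.5]{fp}. Lemma \ref{lem-reduce} with $\Delta_N=\lambda=0$ then shows that there is a solution at every $\theta\in\Theta$. The solution map has a closed graph. We fix a Borel selection $s(\theta)$ of it, for example the lexicographically smallest solution.

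\section{Quadratic stability of the gap}
Assumption \ref{ass} holds throughout this section. On a component of $\Theta\setminus\mathcal W$, let $\kappa(x,y)$ denote the gradient of the affine function $\theta\mapsto g_\theta(x,y)$. By \eqref{lip}, $|\kappa(x,y)|_*\le\Omega$. When the segment from $\theta$ to $\theta+\eta u$ lies in one component, put
\[
\omega_u(\theta,\eta):=\bigl\langle u,\kappa\bigl(s(\theta),s(\theta+\eta u)\bigr)\bigr\rangle,\qquad u\in\mathcal U,\quad\eta>0 .
\]
We first show that $\omega_u(\theta,\eta)$ is typically of order $\eta$. We then show that these finitely many numbers control the gap of all nearby approximate solutions.

\subsection{Bounded work along solution paths}
\begin{lemma}\label{lem-basic}
Let $R(\bar\theta)\ge2\rho>0$, and let $\theta,\theta'$ lie within distance $\rho$ of $\bar\theta$. The following hold for all $x,y,z\in\X$.
\begin{itemize}
\item[(i)] $|D_{\theta'}(x,y)-D_\theta(x,y)|\le|\theta'-\theta|\,D_\theta(x,y)/\rho$.
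\item[(ii)] $|\kappa(x,z)+\kappa(z,y)-\kappa(x,y)|_*\le\bigl(D_\theta(x,z)+D_\theta(z,y)+3AD_\theta(x,y)\bigr)/\rho$.
\item[(iii)] If $g_\theta(y,x)\le0$, $g_{\theta'}(x,y)\le\varepsilon$ and $|\theta'-\theta|\le\rho/2$, then
\[
0\le D_\theta(x,y)\le g_\theta(x,y)\le2\varepsilon+2\langle\theta'-\theta,\kappa(y,x)\rangle .
\]
\item[(iv)] If $y$ is a solution at $\theta$, then $\Gap_\theta(x)\le A\,g_\theta(x,y)$.
\end{itemize}
\end{lemma}
\textit{Proof}. The bifunction is affine in the parameter on the ball of radius $\rho$ around $\theta$. An affine function $p$ that is nonnegative on this ball satisfies $|\nabla p|_*\le p(\theta)/\rho$. Applied to $D(x,y)$, this gives (i).

For (ii), consider the affine functions
\[
T:=g(x,z)+g(z,y)-g(x,y),\qquad T':=g(y,z)+g(z,x)-g(y,x).
\]
By \eqref{tri}, both are at least $-AD(x,y)$. Their sum is $D(x,z)+D(z,y)-D(x,y)$. Hence
\[
0\le T+AD(x,y)\le D(x,z)+D(z,y)+2AD(x,y).
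\]
Apply the gradient bound to $T+AD(x,y)$ and to $AD(x,y)$, and use the triangle inequality.

For (iii), the first two inequalities are clear. By (i),
\[
\tfrac12D_\theta(x,y)\le D_{\theta'}(x,y)\le\varepsilon+g_\theta(y,x)+\langle\theta'-\theta,\kappa(y,x)\rangle .
\]
Subtract $\frac12g_\theta(y,x)$ and use $g_\theta(y,x)\le0$.

For (iv), inequality \eqref{tri} with $x$ and $y$ exchanged gives, for every $z$,
\[
-g_\theta(z,x)\le g_\theta(y,z)+(A-1)g_\theta(y,x)+Ag_\theta(x,y)\le Ag_\theta(x,y).\tag*{$\blacksquare$}
\]

Part (ii) says that $\kappa$ is additive up to an error of size $D$. Part (iii) says that between solutions at nearby parameters, $D$ is much smaller than $\kappa$. Combining the two yields the key estimate.

\begin{lemma}[Bounded work]\label{lem-work}
Let $R(\theta)\ge2\rho>0$, $u\in\mathcal U$ and $\ell:=\rho/(200A)$. There is a nondecreasing function $V:[0,\ell]\to[0,2\Omega]$ such that
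\[
0\le\omega_u(\theta+tu,\eta)\le V(t+\eta)-V(t)\qquad\text{whenever }0\le t<t+\eta\le\ell .
\]
\end{lemma}
\textit{Proof}. Write $x_t:=s(\theta+tu)$ and $k(t,t'):=\langle u,\kappa(x_t,x_{t'})\rangle$ for $t<t'$. Lemma \ref{lem-basic}(iii) gives
\[
0\le D_{\theta+tu}(x_t,x_{t'})\le2(t'-t)k(t,t').
\]
Thus $k\ge0$, and part (i) gives $D_\theta(x_t,x_{t'})\le3(t'-t)k(t,t')$.

Take $t_0<t_1<t_2$ and put $h:=t_2-t_0$ and $q:=k(t_0,t_1)+k(t_1,t_2)$. By part (ii),
\[
q-k(t_0,t_2)\le\frac{3h}{\rho}\bigl(q+3Ak(t_0,t_2)\bigr).
\]
If the left side is positive, then $k(t_0,t_2)<q$. In every case, therefore,
\begin{equation}\label{merge}
q-k(t_0,t_2)\le12Ahq/\rho .
\end{equation}

Now let $0=t_0<\dots<t_{m+1}=t\le\ell$ with $m\ge1$, and let $S:=\sum_{i=0}^mk(t_i,t_{i+1})$. For $1\le i\le m$, put
\[
h_i:=t_{i+1}-t_{i-1},\qquad q_i:=k(t_{i-1},t_i)+k(t_i,t_{i+1}).
\]
Then $\sum_ih_i\le2\ell$ and $\sum_iq_i\le2S$. By the Cauchy--Schwarz inequality, $\sum_i\sqrt{h_iq_i}\le2\sqrt{\ell S}$, so some $i$ satisfies $h_iq_i\le4\ell S/m^2$. By \eqref{merge}, deleting this point leaves a sum of at least
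\[
S-\frac{48A\ell S}{\rho m^2}\ge\Bigl(1-\frac1{4m^2}\Bigr)S .
\]
Delete points in this way until only the endpoints remain. Since $\prod_{m\ge1}(1-1/(4m^2))=2/\pi>1/2$, we obtain $S\le2k(0,t)\le2\Omega$.

Let $V(t)$ be the supremum of $S$ over all partitions of $[0,t]$, including the trivial one, and put $V(0):=0$. Appending one interval gives $V(t')\ge V(t)+k(t,t')$, as required. $\hfill\blacksquare$

\subsection{Control of all nearby solutions}
The lower-level problem may select any parameter in the ambiguity set, and the upper-level problem may have many solutions. The next bound covers all of them at once.

\begin{lemma}\label{lem-local}
Let $R(\theta)\ge2\rho$ and $0<\delta\le\rho/(80A)$. Put $\eta:=16A\delta$ and $\omega:=\max_{u\in\mathcal U}\omega_u(\theta,\eta)$. If $\theta'$ and $\theta''$ lie within distance $\delta$ of $\theta$, and $x$ is an $\varepsilon$-solution at $\theta'$, then
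\[
\Gap_{\theta''}(x)\le12A\varepsilon+32A\delta\omega .
\]
\end{lemma}
\textit{Proof}. Write $y_0:=s(\theta)$ and $y_u:=s(\theta+\eta u)$.

\smallskip\noindent\emph{Step 1: comparison with $y_0$.} Put $E:=g_\theta(x,y_0)$. By Lemma \ref{lem-basic}(iii),
\[
0\le D_\theta(x,y_0)\le E\le2\varepsilon+2\delta|\kappa(y_0,x)|_* .
\]
Since $g_{\theta+\eta u}(y_u,x)\le0$, Lemma \ref{lem-basic}(iv) gives
\[
\eta\langle u,\kappa(y_u,x)\rangle\le-g_\theta(y_u,x)\le\Gap_\theta(x)\le AE .
\]
We now move to the distant parameter $\zeta:=\theta+\rho u$. By affinity and Lemma \ref{lem-basic}(i),
\begin{align*}
g_\zeta(y_0,x)&\ge-E+\rho\langle u,\kappa(y_0,x)\rangle,&
g_\zeta(y_0,y_u)&\le\rho\omega,\\
g_\zeta(y_u,x)&\le(\rho-\eta)\langle u,\kappa(y_u,x)\rangle\le\rho AE/\eta,&
D_\zeta(y_0,x)&\le2E .
\end{align*}
Insert these into $g_\zeta(y_0,x)\le g_\zeta(y_0,y_u)+g_\zeta(y_u,x)+AD_\zeta(y_0,x)$. As $\eta\le\rho$, we get
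\[
\langle u,\kappa(y_0,x)\rangle\le\omega+\frac{4AE}{\eta}
\le\omega+\frac{\varepsilon}{2\delta}+\frac12|\kappa(y_0,x)|_* .
\]
Maximizing over $u$ yields
\begin{equation}\label{center}
|\kappa(y_0,x)|_*\le2\omega+\varepsilon/\delta .
\end{equation}

\smallskip\noindent\emph{Step 2: comparison with any nearby solution.} Call $(y,x)$ admissible if $y$ is a solution at some $\theta''$ and $x$ is an $\varepsilon$-solution at some $\theta'$, both within distance $\delta$ of $\theta$. Let $K\le\Omega$ be the supremum of $|\kappa(y,x)|_*$ over admissible pairs. For such a pair, Lemma \ref{lem-basic}(iii) and (i) give
\begin{equation}\label{pair}
g_{\theta''}(x,y)\le2\varepsilon+4\delta K,\qquad D_\theta(x,y)\le4\varepsilon+8\delta K .
\end{equation}
The pairs $(y_0,y)$ and $(y_0,x)$ are admissible too. Apply Lemma \ref{lem-basic}(ii) to $\kappa(y_0,y)+\kappa(y,x)-\kappa(y_0,x)$. Using \eqref{center} for $x$, and for $y$ with $\varepsilon=0$, we obtain
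\[
K\le4\omega+\frac\varepsilon\delta+\frac{5A(4\varepsilon+8\delta K)}{\rho}
\le4\omega+\frac{5\varepsilon}{4\delta}+\frac K2 .
\]
Thus $K\le8\omega+5\varepsilon/(2\delta)$. The claim follows from \eqref{pair} and Lemma \ref{lem-basic}(iv). $\hfill\blacksquare$

\begin{theorem}[Quadratic stability]\label{thm-main}
Suppose that Assumption \ref{ass} holds. There is a function $L:\Theta\times(0,1]\to[0,\infty)$, Borel in its first argument, such that
\begin{equation}\label{main}
\Gap_{\theta''}(x)\le12A\varepsilon+L(\theta,\delta)\,\delta^2
\end{equation}
whenever $\theta',\theta''\in\Theta$ lie within distance $\delta$ of $\theta$ and $x$ is an $\varepsilon$-solution at $\theta'$. It has the following properties.
\begin{itemize}
\item[(i)] $\sup_{0<\delta\le1}L(\theta,\delta)<\infty$ for almost every $\theta$.
\item[(ii)] For all $\rho_0\ge0$ and $\delta\in(0,1]$,
\[
\int_{\{R\ge\rho_0\}}L(\theta,\delta)\,d\theta\le C_nA^3\Omega\log\Bigl(2+\frac1{\max\{\delta,\rho_0\}}\Bigr).
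\]
\item[(iii)] $L(\theta,\delta)\ge\Omega/\delta$ whenever $\delta>R(\theta)/4$.
\end{itemize}
\end{theorem}
\textit{Proof}. It suffices to treat powers of two. For other $\delta$, round up to a power of two $\bar\delta$ and put $L(\theta,\delta):=4L(\theta,\bar\delta)$.

Partition $\Theta\setminus\mathcal W$ into the sets $S_\rho:=\{3\rho\le R<6\rho\}$, where $\rho$ is a power of two. Put $\eta:=16A\delta$ and
\[
L(\theta,\delta):=\begin{cases}
(32A/\delta)\max_{u}\omega_u(\theta,\eta),&\text{if }\theta\in S_\rho\text{ and }\delta\le\rho/(6400A^2),\\
2\Omega/\delta,&\text{otherwise.}
\end{cases}
\]
In the first case, \eqref{main} is Lemma \ref{lem-local}. In the second, it follows from
\[
-g_{\theta''}(y,x)\le g_{\theta''}(x,y)\le\varepsilon+2\Omega\delta .
\]
Property (iii) is immediate.

A monotone function is differentiable almost everywhere. By Lemma \ref{lem-work}, the Borel set on which $\limsup_{\delta\to0}\omega_u(\theta,\eta)/\eta=\infty$ therefore meets each line in direction $u$ in a set of length zero. Fubini's theorem and the finiteness of $\mathcal U$ give (i).

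For (ii), let $S'_\rho:=\{2\rho\le R\le7\rho\}$. This set has measure at most $C_n\rho$. Suppose first that $\delta\le\rho/(6400A^2)$, so that $\eta\le\ell/2$ for $\ell=\rho/(200A)$. For $\theta\in S'_\rho$, Lemma \ref{lem-work} gives
\[
\int_0^{\ell/2}\omega_u(\theta+tu,\eta)\,dt\le\int_0^{\ell/2}\bigl(V(t+\eta)-V(t)\bigr)\,dt\le2\Omega\eta .
\]
Since $S_\rho-tu\subseteq S'_\rho$ for $0\le t\le\ell/2$ and $\omega_u\ge0$, it follows that
\[
\int_{S_\rho}\omega_u(\theta,\eta)\,d\theta
\le\frac2\ell\int_{S'_\rho}\int_0^{\ell/2}\omega_u(\theta+tu,\eta)\,dt\,d\theta
\le C_nA^2\Omega\delta .
\]
Summing over $u$ gives $\int_{S_\rho}L\le C_nA^3\Omega$. If instead $\delta>\rho/(6400A^2)$, then $\int_{S_\rho}L\le C_n\Omega\rho/\delta$. In both cases
\[
\int_{S_\rho}L(\theta,\delta)\,d\theta\le C_nA^3\Omega\min\{1,\rho/\delta\}.
\]
Sum over the powers of two with $\rho_0/6<\rho\le1$. $\hfill\blacksquare$

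\section{Finite-sample guarantees}
\subsection{Rates for the Bayesian DRVI}
Let $\mathcal G_N$ be the largest value of $\Gap_{\theta^c}$ over the $x$-solutions of \eqref{BN}. For bounds in expectation we use the following condition.

\begin{assumption}\label{ass-stat}
The prior of $\theta^c$ has a density bounded by $c_\pi$ and is supported in $\{R\ge\rho_0\}$, where $\rho_0\ge0$. For some $\sigma\ge1$, we have $\E[\Delta_N^3\mid\theta^c]\le\sigma^3N^{-3/2}$ on this support.
\end{assumption}

The value $\rho_0=0$ is allowed and covers the uniform prior. We write
\[
\Lambda_N:=\log\bigl(2+\min\{N,1/\rho_0\}\bigr),
\]
which is bounded in $N$ if $\rho_0>0$.

The moment condition can be met whenever the $Q_j$ are linearly independent. Let $q_j\le n$ be the density of $Q_j$ with respect to $n^{-1}\sum_kQ_k$, and let $\Gamma_{jk}:=\E_{Q_k}[q_j]$. This Gram matrix is invertible, and $N^{-1}\sum_i\Gamma^{-1}q(\xi^i)$ is an average of bounded vectors with mean $\theta^c$. One may take its projection onto $\Theta$ as $\hat\theta_N$, with $\hat r_N=r^c+zN^{-1/2}$ for any fixed $z\ge0$.

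\begin{theorem}[Fast rates]\label{thm-rate}
Suppose that Assumption \ref{ass} holds.
\begin{itemize}
\item[(i)] For almost every $\theta^c$ there is $K(\theta^c)<\infty$ such that, for all $\hat\theta_N\in\Theta$, $\hat r_N\ge r^c$ and $\lambda\ge0$,
\[
\mathcal G_N\le K(\theta^c)\Delta_N^2+12A\varepsilon_\lambda .
\]
\item[(ii)] If Assumption \ref{ass-stat} also holds, then the expectation over the prior and the sample satisfies
\[
\E[\mathcal G_N]\le C_nc_\pi A^3\Omega\,\frac{\sigma^2\Lambda_N}{N}+12A\varepsilon_\lambda .
\]
\end{itemize}
\end{theorem}
\textit{Proof}. The diameter of $\Theta$ is $1$. Part (i) follows from Lemma \ref{lem-reduce} and Theorem \ref{thm-main}, with $K(\theta^c):=n^2\sup_\delta L(\theta^c,\delta)$.

For (ii), let $m^*$ be the least integer $m\ge0$ with $\Delta_N\le2^m\sigma N^{-1/2}$, and put $\delta_m:=\min\{1,2^mn\sigma N^{-1/2}\}$. The same two results give
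\[
\mathcal G_N\le12A\varepsilon_\lambda+L(\theta^c,\delta_{m^*})\delta_{m^*}^2 .
\]
By Markov's inequality, $\mathbb P(m^*=m\mid\theta^c)\le8^{1-m}$. Therefore
\[
\E[\mathcal G_N]\le12A\varepsilon_\lambda+c_\pi\sum_{m\ge0}8^{1-m}\delta_m^2\int_{\{R\ge\rho_0\}}L(\theta,\delta_m)\,d\theta .
\]
Since $\delta_m\ge N^{-1/2}$, each integral is at most $C_nA^3\Omega\Lambda_N$. The remaining series is at most $C_n\sigma^2/N$. $\hfill\blacksquare$

\medskip
Part (i) is deterministic, so it also applies to a center and radius computed from contaminated data. It gives $\mathcal G_N=O_{\mathbb P}(N^{-1})$ whenever $\Delta_N=O_{\mathbb P}(N^{-1/2})$ and $\varepsilon_\lambda=O(N^{-1})$.

\begin{remark}
In case (a), replace each $F_j(x)$ by $F_j(x)+\mu x$ with $\mu>0$. This preserves $A$ and $\Omega$. Let $x^\mu$ solve the modified problem at $\theta^c$. Testing the modified gap at $(x+x^\mu)/2$ gives $\Gap_{\theta^c}(x)\ge\mu\|x-x^\mu\|^2/4$. Under Assumption \ref{ass-stat}, the data-driven Tikhonov solutions thus have mean squared distance $O(\Lambda_N/(\mu N))$ from $x^\mu$, uniformly in $\mu$. Strong monotonicity alone gives $O(1/(\mu^2N))$.
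\end{remark}

\subsection{Distributionally robust Nash equilibria}
Let $\X=\X_1\times\dots\times\X_I$. Player $i$ has a continuous expected cost $c_{i,j}(x)$ under $Q_j$, convex and differentiable in $x^i$. Put $c_{i,\theta}:=\sum_j\theta_jc_{i,j}$, and let $F_j:=(\nabla_{x^i}c_{i,j})_{i\le I}$ be the pseudo-gradient. The Nash regret is
\[
\Reg_\theta(x):=\max_i\Bigl\{c_{i,\theta}(x)-\min_{y^i\in\X_i}c_{i,\theta}(y^i,x^{-i})\Bigr\}.
\]

We say that $x$ is \emph{supported by beliefs} $\theta^1,\dots,\theta^I\in\Theta$ if each $x^i$ minimizes $c_{i,\theta^i}(\cdot,x^{-i})$. A solution of \eqref{BN} is supported by equal beliefs. In the distributionally robust Nash equilibrium of \cite[Example 1]{mcc}, each $\theta^i$ instead maximizes that player's own cost $c_{i,w}(x)$ over $w\in\Theta(\hat\theta_N,\hat r_N)$. The beliefs may then differ, so the resulting operator need not be of the form $F_\theta$.

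\begin{theorem}[Nash regret]\label{thm-nash}
Suppose that the pseudo-gradients satisfy Assumption \ref{ass}(a). Let $x$ be supported by beliefs within distance $\delta\in(0,1]$ of $\theta$. With $L$ from Theorem \ref{thm-main},
\[
\Reg_\theta(x)\le\begin{cases}
2L(\theta,\delta)\,\delta^2,&\text{if the beliefs are equal},\\[2pt]
\bigl(24An^2\Omega+2L(\theta,\sqrt\delta)\bigr)\,\delta^{3/2},&\text{in general}.
\end{cases}
\]
Under Assumption \ref{ass-stat}, the largest value of $\Reg_{\theta^c}$ over profiles supported by beliefs in $\Theta(\hat\theta_N,\hat r_N)$ therefore has expectation at most
\[
C_nc_\pi A^3\Omega\Lambda_N\,(\sigma^2/N)^{3/4}.
\]
For equal beliefs, the exponent $3/4$ can be replaced by $1$.
\end{theorem}
\textit{Proof}. If the beliefs are equal, then $x$ is a solution at the common belief, and we put $\gamma:=\delta$ and $\varepsilon:=0$. In general, write $F^i$ for the $i$th block. Optimality of each $x^i$ gives, for all $z\in\X$,
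\[
g_\theta(x,z)\le\sum_i\langle F^i_{\theta-\theta^i}(x),x^i-z^i\rangle
\le\delta\sum_{u\in\mathcal U}\sum_i\max_{v^i\in\X_i}\langle F_u^i(x),x^i-v^i\rangle\le n^2\Omega\delta .
\]
Here each maximum is nonnegative, and for fixed $u$ their sum is at most $\Omega$. We then put $\gamma:=\sqrt\delta$ and $\varepsilon:=n^2\Omega\delta$. In both cases, $x$ is an $\varepsilon$-solution at a point within distance $\gamma$ of $\theta$. It suffices to prove
\begin{equation}\label{nash}
\Reg_\theta(x)\le2\delta\bigl(12A\varepsilon/\gamma+L(\theta,\gamma)\gamma\bigr).
\end{equation}

Let player $i$ attain the regret, and obtain $y$ from $x$ by replacing $x^i$ with a best response under $\theta$. Convexity and optimality give
\[
\Reg_\theta(x)\le g_\theta(x,y),\qquad g_\theta(y,x)\le0,\qquad g_{\theta^i}(x,y)\le0 .
\]
If $\gamma>R(\theta)/4$, then \eqref{lip} and Theorem \ref{thm-main}(iii) give $g_\theta(x,y)\le\Omega\delta\le L(\theta,\gamma)\gamma\delta$.

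Otherwise, Lemma \ref{lem-basic}(iii) with $\rho=R(\theta)/2$ gives $g_\theta(x,y)\le2\delta|\kappa(y,x)|_*$. For each $u\in\mathcal U$, Theorem \ref{thm-main} yields
\[
\gamma\langle u,\kappa(y,x)\rangle=g_\theta(y,x)-g_{\theta-\gamma u}(y,x)
\le\Gap_{\theta-\gamma u}(x)\le12A\varepsilon+L(\theta,\gamma)\gamma^2 .
\]
This proves \eqref{nash}.

Every belief in $\Theta(\hat\theta_N,\hat r_N)$ is within distance $\min\{1,n\Delta_N\}$ of $\theta^c$. The bounds in expectation follow by the summation over $m$ used for Theorem \ref{thm-rate}(ii), since $c_\pi\ge1$. $\hfill\blacksquare$

\section{Sharpness of the bounds}
In this section $n=2$, the components are the point masses at $1$ and $0$, and we identify $\theta$ with $t:=\theta_1\in[0,1]$. Unless stated otherwise, the prior is uniform on $[1/4,3/4]$. Sample laws whose parameters in this interval differ by at most $1/(8\sqrt N)$ have total variation distance at most $1/2$. Averaging the standard two-point bound over such pairs shows that every estimator satisfies
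\begin{equation}\label{bern}
\E|\hat t-t^c|\ge c_0N^{-1/2}
\end{equation}
for an absolute constant $c_0>0$.

For $F_t(x)=x-t$ on $[0,1]$, we have $\Gap_t(x)=(x-t)^2/4$, and the regret of the corresponding one-player game is $(x-t)^2/2$. By \eqref{bern}, no method improves on the rate $N^{-1}$. For $F_t(x)=t-1/2$ on $[-1,1]$, the same two-point bound near $t=1/2$ shows that the worst case over $t^c$ is of order at least $N^{-1/2}$. The average over the prior thus cannot be replaced by a supremum.

\subsection{Individual worst cases}
The exponent $3/4$ is attained even in potential games. The construction uses disagreement among the other players to keep one player indifferent over a long interval. Its digit map is of the kind underlying Whitney's example \cite{whitney}.

\begin{theorem}\label{thm-lower}
For each $\delta\in(0,1/8]$ there is a six-player game with strategy sets $[-5,5]$ and smooth convex potentials, with $A=1$ and $\Omega=60$, that has the following property. For all $t^c\in[0,1]$ and $\hat t\in[1/8,7/8]$, some distributionally robust Nash equilibrium $x$ for the ambiguity set $[\hat t-\delta,\hat t+\delta]$ satisfies
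\[
\Reg_{t^c}(x)\ge\delta^{3/2}/64 .
\]
\end{theorem}
\textit{Proof}. Write $v\in[0,1)$ in base $16$, identify its $k$th digit with a vector $d_k\in\{0,1\}^4$, and put
\[
\Psi(v):=\sum_{k\ge1}2\cdot3^{-k}d_k\in[0,1]^4 .
\]
If $v$ and $v'$ first differ at digit $k$, then $|v-v'|\le16^{1-k}$ and $\|\Psi(v)-\Psi(v')\|\ge3^{-k}$. Hence $\|\Psi(v)-\Psi(v')\|^2\ge|v-v'|/16$.

Let $\ell:=\sqrt\delta/16$ and $\mathcal T:=(\delta/4)\mathbb Z\cap[0,1]$. For $\tau\in\mathcal T$, let $p(\tau)$ be the image under $\Psi$ of the fractional part of $\tau/(4\ell)$. If $|\tau-\tau'|\le2\ell$, these fractional parts differ by at least $|\tau-\tau'|/(4\ell)$. In that case
\begin{equation}\label{sep}
\frac\delta4\|p(\tau)-p(\tau')\|^2\ge\frac{\delta|\tau-\tau'|}{256\,\ell}=\ell|\tau-\tau'| .
\end{equation}
For $(y,a)\in\R\times\R^4$, define the affine functions
\[
h_\tau(y,a):=\tau y-\frac{\tau^2}2+\frac\delta2\Bigl(\langle p(\tau),a\rangle-\frac12\|p(\tau)\|^2\Bigr).
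\]
On the segment $J_\tau:=\{(\tau+v,p(\tau)):|v|\le\ell\}$ we have, for $\tau'\ne\tau$,
\[
h_\tau-h_{\tau'}=\frac12(\tau-\tau')^2+v(\tau-\tau')+\frac\delta4\|p(\tau)-p(\tau')\|^2>0 .
\]
Positivity follows from \eqref{sep} if $|\tau-\tau'|\le2\ell$, and from the first term otherwise. Convolve $\max_\tau h_\tau$ with a smooth symmetric probability density of sufficiently small support. The result is a smooth convex function $H$ that equals $h_\tau$ near $J_\tau$ for every $\tau$.

The six players control the coordinates of $x=(y,a_1,\dots,a_4,b)$. Define the convex potential
\[
\Pi_t(x):=H(y,a)+\frac12\Bigl(b+\sum_ka_k\Bigr)^2-t\Bigl(y+b+\sum_ka_k\Bigr)
\]
and the profiles $x(\tau):=\bigl(\tau,\,p(\tau),\,\tau-\sum_kp_k(\tau)\bigr)$.

For each player $i$, the vector $x^{-i}(\tau)$ determines $\tau$, either through $y$ or through $b+\sum_ka_k$. Since $\mathcal T$ is finite, there is a continuous function $m_i$ with values in $[0,2]$ and $m_i(x^{-i}(\tau))=2\tau$. Give player $i$ the cost
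\[
c_{i,t}(x):=\Pi_t(x)+t\,m_i(x^{-i}).
\]
The pseudo-gradient is $\nabla\Pi_t$, so $A=1$ and $\Omega=60$. At $x(\tau)$, every player's cost is independent of $t$, so every belief in the ambiguity set is a worst case.

Choose $\tau\in\mathcal T$ with $|\tau-\hat t|\le\delta/2$ and $|\tau-t^c|\ge\delta/4$. This is possible because the first condition admits at least four consecutive grid points. At $x(\tau)$,
\[
\partial_y\Pi_t=\partial_b\Pi_t=\tau-t,\qquad\partial_{a_k}\Pi_t=\tau+\frac\delta2p_k(\tau)-t .
\]
Give players $y$ and $b$ the belief $\tau$, and player $a_k$ the belief $\tau+\delta p_k(\tau)/2$. These beliefs lie in the ambiguity set and make all six derivatives vanish. Thus $x(\tau)$ is a distributionally robust Nash equilibrium.

Under $t^c$, the cost of player $y$ is affine along $J_\tau$ with slope $\tau-t^c$. That player's regret is therefore at least $\ell|\tau-t^c|\ge\delta^{3/2}/64$. $\hfill\blacksquare$

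\medskip
With $\delta\asymp N^{-1/2}$, this matches the exponent in Theorem \ref{thm-nash}. The game depends on $N$, and the lower bound concerns its worst equilibrium. The upper bound is uniform in these same two respects.

\subsection{Necessity of angle-boundedness for affine operators}
\begin{proposition}\label{prop-affine}
Let $B\in\R^{d\times d}$ with $B+B^\top$ positive semidefinite. If $x\mapsto Bx$ is not angle-bounded on $\R^d$, then there are a compact convex set $\X$ and vectors $b_1,b_2$ such that, for $F_j(x)=Bx+b_j$ and $r^c=0$, every data-driven decision $\hat x_N\in\X$ satisfies
\[
\E[\Gap_{t^c}(\hat x_N)]\ge c_0N^{-1/2}\qquad\text{for all }N .
\]
Here $\Gap_t$ is the dual gap of $F_t$.
\end{proposition}
\textit{Proof}. Put $S:=B+B^\top$. Suppose that $\ker S\subseteq\ker B$. Then also $\ker S\subseteq\ker B^\top$, so $B=PBP$, where $P$ is the orthogonal projection onto the range of $S$. On that range $B$ is strongly monotone. By Example \ref{ex-ab}, $B$ would be angle-bounded.

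Hence there is $v$ with $Sv=0$ such that $w:=Bv$ is a unit vector. Note that $\langle v,w\rangle=0$. Take
\[
\X:=\{\alpha v+\beta w:|\alpha|\le1,\ 0\le\beta\le1\},\qquad F_t(x):=B(x-tw).
\]
At $y=\pm v+tw$ we have $F_t(y)=\pm w$. Therefore $\Gap_t(x)\ge|\langle w,x\rangle-t|$, and \eqref{bern} applies. $\hfill\blacksquare$

\medskip
Conversely, if $B$ is angle-bounded, Theorem \ref{thm-rate} gives the rate $N^{-1}$ in this sampling model for all $\X$, $b_1$ and $b_2$.

\subsection{Regularization and distance to the solution set}
\begin{example}[The term $\lambda$ is necessary]
Take $\X=[-1,1]$, $G=0$, $f_1(x)=x$, $f_2(x)=-2x$, $r^c=1/4$ and $t^c\in[0.6,0.7]$. Let $0<\lambda\le1$, and suppose that $2/3$ is interior to the data-driven ambiguity interval, as it is whenever $\Delta_N<0.1$.

At weight $w$, the operator equals $3w-2$, and the derivative of the lower-level objective is $3x-\lambda(4w-2)$. If $w>2/3$, then $x=-1$ and decreasing $w$ improves that objective. The case $w<2/3$ is excluded in the same way. Hence $w=2/3$ and $x=2\lambda/9$, so
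\[
\mathcal G_N=\bigl(3(t^c+1/4)-2\bigr)\frac{2\lambda}9\ge\frac\lambda9 .
\]
For a positive target radius, the rate $N^{-1}$ thus requires $\lambda=O(N^{-1})$ in general.
\end{example}

\begin{example}[Distances admit no uniform rate]
On $[0,1]\times[-1,1]$, let $F_t$ be the gradient of the convex function
\[
\frac{x_1^2}2-tx_1+\frac{(x_2-\sin Mx_1)^2}{8M^2},\qquad M:=8\pi\sqrt N .
\]
Then $A=\Omega=1$, and the unique solution is $(t,\sin Mt)$. The two-point bound for the pairs $t$ and $t+\pi/M$ shows that every method has expected distance to the solution bounded below by an absolute constant. The gap in Theorem \ref{thm-rate}(ii) therefore cannot be replaced by a distance without further assumptions.
\end{example}

\section{Concluding remarks}
Under Assumption \ref{ass}, an error in the ambiguity set has only a quadratic effect on the gap, at almost every weight vector. Averaging over the prior turns this into a finite-sample bound that involves no growth function. The results also have two consequences for modeling. With a positive target radius, the regularization parameter should be of order $N^{-1}$ if the gap is the criterion. In games with zero target radius, sharing a worst case improves the uniform exponent for the regret from $3/4$ to $1$.

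We have not determined whether the logarithm is necessary for priors that reach $\mathcal W$, nor the best dependence on $n$ and $A$. Games with individual worst cases and a positive target radius are not covered. Finally, necessity of angle-boundedness is proved here only for affine operators.

\end{document}
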